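# Existence and non-existence of a factual semantics for asynchronous announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logics of asynchronous announcements, true messages are broadcast and each agent reads them at her own pace. Knowledge becomes factual when agents allow for messages that they have not read yet. The resulting truth conditions, due to Knight, Maubert and Schwarzentruber, are circular, and were solved by them for finite trees and for existential messages. We study these conditions on S5 models, with at least two agents and with every formula allowed as a message. We show that every model whose equivalence classes are finite has exactly one bisimulation-invariant solution, and that model checking for this solution is decidable on finite models. We also give a countable model, using infinitely many atoms, that has no solution at all. Finally, for any class of solutions that includes the invariant solutions on finite models, the validities are not recursively enumerable.

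## 1 Introduction

Can one say what an agent knows when she must reckon with unread messages, and these messages may themselves be about what she knows?

Suppose that Alice and Bob subscribe to a newsletter that prints only truths, and that they read its issues in order. Alice has read two issues. She cannot exclude that a third has appeared and that Bob has read it. What she knows about Bob therefore depends on what a third issue could truthfully say. But the newsletter may report on its readers, so what it could truthfully say depends on what Alice knows.

Knight, Maubert and Schwarzentruber [11, 12] met this circle when they separated sending from receiving in public announcement logic. They broke it in two cases: when the initial Kripke model is a finite tree, and when all messages are existential formulas. The first case excludes the usual models of knowledge, whose relations are reflexive. The second excludes messages such as 'Bob knows $p$'.

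Balbiani, van Ditmarsch and Fernández González [3] avoid the circle by letting each agent assume that she has read everything that was sent. Their semantics is well-founded and completely axiomatised, and Balbiani, van Ditmarsch and Lerouvillois [4] axiomatised the formulas that it makes valid after every history. Its epistemic modality, however, does not satisfy $K_a\varphi\to\varphi$. The authors of [4] note that no axiomatisation was proposed for the factual notion of [12], and they end by asking for a semantics in which agents allow for unread messages.

We take the circular truth conditions as a system of equations and ask for its solutions. Models are S5 models, there are at least two agents, and every formula may be sent. We obtain four results.

1. Every model with finite equivalence classes has exactly one bisimulation-invariant solution.
2. Some countable model, using infinitely many atoms, has no solution. Hence no semantics for all models obeys these truth conditions.
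3. On finite models the invariant solution is computable, although agents consider infinitely many histories.
4. No class of solutions that includes the invariant solutions on finite models has a recursively axiomatisable logic.

The main tool is a recall property. The non-factual modality of [3, 4] is definable from the factual one, and with it we define a 'yesterday' operator. It follows that whatever could be said about the initial state can still be said after any history. A solution is then determined by a single field of sets of states.

Section 2 presents the logic and states the results. Section 3 proves the recall property and describes solutions as fixed points. Sections 4, 5 and 6 treat existence, model checking and non-axiomatisability. Section 7 deals with a single agent, and Section 8 discusses related work.

## 2 Asynchronous announcements with factual knowledge

### 2.1 Syntax

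We use the language and the histories of [3, 4]. Let $P$ be a countably infinite set of atoms and $A$ a finite set of agents. Except in Section 7, we assume $|A|\ge2$.

**Definition 1 (Language).** The language $\mathcal L$ is given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid(\varphi\vee\varphi)\mid\hat K_a\varphi\mid\langle\varphi\rangle\varphi\mid\langle a\rangle\varphi .$$

The modality $\langle\psi\rangle$ sends $\psi$, and $\langle a\rangle$ lets $a$ read her next message. The other connectives and the duals $K_a$, $[\psi]$, $[a]$ are abbreviations. The *degree* of an atom or of $\top$ is $0$. It is unchanged by $\neg$ and $\langle a\rangle$, a disjunction has the larger of the two degrees, $\deg\hat K_a\varphi=\deg\varphi+1$, and $\deg\langle\psi\rangle\varphi=\deg\psi+\deg\varphi$.

For a word $\alpha$ over $A\cup\mathcal L$, let $|\alpha|_a$ count the occurrences of $a$ and $|\alpha|_!$ the occurrences of formulas.

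**Definition 2 (History).** A word $\alpha$ is a *history* if $|\beta|_a\le|\beta|_!$ for each prefix $\beta$ and each agent $a$. Its *messages* are its subsequence of formulas, and its *cut* is $(|\alpha|_a)_{a\in A}\in\mathbb N^A$. We write $\alpha\approx_a\beta$ if $|\alpha|_a=|\beta|_a$ and the two histories have the same first $|\alpha|_a$ messages.

For $\alpha=x_1\cdots x_n$, the formula $\langle\alpha\rangle\varphi$ is $\langle x_1\rangle\cdots\langle x_n\rangle\varphi$.

### 2.2 Structures

**Definition 3 (Model).** A *model* $M=(W,\sim,V)$ has a non-empty set $W$ of states, an equivalence relation $\sim_a$ on $W$ for each agent, and a valuation $V:P\to\mathcal P(W)$. It is *image-finite* if all equivalence classes are finite, and *contracted* if no two distinct states are bisimilar.

We use the Hennessy–Milner theorem [5, Theorem 2.24]: in an image-finite model, states that satisfy the same formulas of basic modal logic are bisimilar.

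### 2.3 Semantics

The next definition transposes the truth conditions of [11, 12] to histories, with no restriction on messages. Read $s\bowtie\alpha$ as '$\alpha$ is executable in $s$'.

**Definition 4 (Solution).** A *solution* on $M$ consists of a relation $\bowtie$ between states and histories, and a relation $\vDash$ between the pairs in $\bowtie$ and formulas, such that
$$\begin{array}{lll}
s\bowtie\epsilon&\text{always}\\
s\bowtie\alpha a&\text{iff}&s\bowtie\alpha\text{ and }|\alpha|_a<|\alpha|_!\\
s\bowtie\alpha\psi&\text{iff}&s\bowtie\alpha\text{ and }s,\alpha\vDash\psi
\end{array}$$
and, whenever $s\bowtie\alpha$, the clauses for $\top,\neg,\vee$ are classical and
$$\begin{array}{lll}
s,\alpha\vDash p&\text{iff}&s\in V(p)\\
s,\alpha\vDash\hat K_a\varphi&\text{iff}&t,\beta\vDash\varphi\text{ for some }t\bowtie\beta\text{ with }s\sim_at\text{ and }\alpha\approx_a\beta\\
s,\alpha\vDash\langle a\rangle\varphi&\text{iff}&|\alpha|_a<|\alpha|_!\text{ and }s,\alpha a\vDash\varphi\\
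s,\alpha\vDash\langle\psi\rangle\varphi&\text{iff}&s,\alpha\vDash\psi\text{ and }s,\alpha\psi\vDash\varphi .
\end{array}$$
A solution is *invariant* if bisimilar states execute the same histories.

Since $s,\alpha\vDash\varphi$ iff $s\bowtie\alpha\varphi$, a solution is determined by $\bowtie$. In every solution $K_a$ is interpreted by an equivalence relation, so it satisfies S5. The semantics of [4] differs only in requiring $|\beta|_!=|\beta|_a$ in the clause for $\hat K_a$.

**Example 5.** Let $\psi=K_a[a]\bot$, 'Alice knows that she has no unread message'. Whether $\psi$ can be sent depends on which messages can be sent, $\psi$ among them. Here the circle is harmless: $\top$ can always be sent, so $\psi$ is false. In general, $\hat K_a\langle a\rangle\varphi$ asks whether *some* message has the effect $\varphi$, and this formula is itself one of the candidates.

**Definition 6 (Validity).** Let $\mathcal C$ be a class of solutions, each on its own model. A formula $\varphi$ is *$\epsilon$-valid* on $\mathcal C$ if $s,\epsilon\vDash\varphi$ for all states $s$ in all members of $\mathcal C$. It is *$\ast$-valid* on $\mathcal C$ if, in all members, $s,\alpha\vDash\varphi$ whenever $s\bowtie\alpha$.

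We can now state the main results.

**Theorem 7 (Existence and uniqueness).** *Every image-finite model has exactly one invariant solution. If the model is also contracted, it has no other solution.*

**Theorem 8 (Non-existence).** *There is a countable model that has no solution.*

**Theorem 9 (Model checking).** *Given a finite model in which only finitely many atoms are true anywhere, a state $s$, a history $\alpha$ and a formula $\varphi$, one can decide whether $s\bowtie\alpha$ and whether $s,\alpha\vDash\varphi$ in the invariant solution.*

**Theorem 10 (Non-axiomatisability).** *Let $\mathcal C$ be any class of solutions that includes the invariant solutions on finite models. Neither the $\epsilon$-validities nor the $\ast$-validities on $\mathcal C$ are recursively enumerable.*

### 2.4 Some properties of the semantics

We shall compare solutions with non-circular semantics in which messages are sets. The following notion covers both.

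Cuts are ordered componentwise, $\mathbf n$ is the cut with all entries $n$, and $c+1_a$ is $c$ with its $a$-entry increased by one. For $E\subseteq W\times\mathbb N^A$, put
$${\uparrow}E=\{(s,d):(s,c)\in E\text{ for some }c\le d\}.$$
The prefix of length $m$ of a sequence $u$ is written $u|m$, and $[m,n]$ is an interval of integers.

**Definition 11 (System).** A *system* on $M$ consists of:

- a non-empty prefix-closed set of finite sequences, called *contexts*;
- a set $X_u\subseteq W\times\mathbb N^A$ for each context $u$;
- for each context $u$ and formula $\psi$, a context $u\oplus\psi$ that extends $u$ by one letter;
- a reflexive relation $\preccurlyeq$ on contexts, included in the prefix order.

A *point* is a triple $(s,u,c)$ with $(s,c)\in X_u$ and $c\in[0,|u|]^A$. Satisfaction at points is defined by induction on formulas, with the usual clauses for atoms and Booleans, and
$$\begin{array}{lll}
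s,u,c\vDash\hat K_a\varphi&\text{iff}&\varphi\text{ holds at a point }(t,v,d)\text{ with }s\sim_at,\ d_a=c_a,\ u|c_a\preccurlyeq v\\
s,u,c\vDash\langle a\rangle\varphi&\text{iff}&c_a<|u|\text{ and }s,u,c+1_a\vDash\varphi\\
s,u,c\vDash\langle\psi\rangle\varphi&\text{iff}&s,u,c\vDash\psi\text{ and }s,u\oplus\psi,c\vDash\varphi .
\end{array}$$
Let $[\![\psi]\!]_u=\{(s,c):s,u,c\vDash\psi\}$. We require:

- (S1) $X_\epsilon=W\times\mathbb N^A$;
- (S2) if $v$ extends $u$ by one letter, then $X_v={\uparrow}E$ for some $E\subseteq X_u\cap(W\times[0,|u|]^A)$;
- (S3) $X_{u\oplus\psi}={\uparrow}[\![\psi]\!]_u$.

A system is *syntactic* if its contexts are all finite sequences of formulas, $u\oplus\psi=u\psi$, and $\preccurlyeq$ is the prefix order.

We write $s\vDash\varphi$ for $s,\epsilon,\mathbf0\vDash\varphi$, and $s\bowtie\alpha$ for $s\vDash\langle\alpha\rangle\top$. For $\sigma=\psi_1\cdots\psi_n$, let $u_\sigma=\epsilon\oplus\psi_1\oplus\cdots\oplus\psi_n$.

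**Lemma 12.** *The following hold in every system.*

1. *If $\alpha$ has messages $\sigma$ and cut $c$, then $s\vDash\langle\alpha\rangle\varphi$ iff $s\bowtie\alpha$ and $s,u_\sigma,c\vDash\varphi$.*
2. *$(s,u_\sigma,c)$ is a point iff $s\bowtie\alpha$ for some history $\alpha$ with messages $\sigma$ and cut $c$.*

*Proof.* Item 1 follows by induction on $\alpha$ from the two dynamic clauses. With $\varphi=\top$ it gives the right-to-left direction of item 2. For the other direction we use induction on $\sigma$, the empty case being clear. If $(s,u_\sigma\oplus\psi,c)$ is a point, (S3) gives $d\le c$ with $s,u_\sigma,d\vDash\psi$. Take an executable history for $\sigma$ and $d$, append $\psi$, and then append $c_a-d_a$ copies of each agent $a$. ∎

**Lemma 13.** *Solutions correspond bijectively to syntactic systems. If $s\bowtie\alpha$ and $\alpha$ has messages $\sigma$ and cut $c$, then $(s,\alpha)$ and $(s,\sigma,c)$ satisfy the same formulas.*

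*Proof.* In a solution, induction on $\varphi$ shows that the truth of $\varphi$ at an executable pair depends only on the state, the messages and the cut. Let $X_\sigma$ be the upward closure of the set of $(s,c)$ such that $s$ executes a history with messages $\sigma$ and cut $c$. Pending messages can always be read, so the points are exactly the triples that come from executable pairs. The satisfaction clauses of Definition 4 then become those of Definition 11. The histories with messages $\sigma\psi$ executable in $s$ are the words $\alpha\psi$ followed by receptions, where $\alpha$ has messages $\sigma$ and $s,\alpha\vDash\psi$. This gives (S3) and hence (S2).

Conversely, given a syntactic system, let $s,\alpha\vDash\varphi$ mean $s\vDash\langle\alpha\rangle\varphi$. By Lemma 12 this is a solution, and the two constructions are mutually inverse. ∎

We identify solutions with syntactic systems from now on. A state $s$ is *alive* at a context $u$ of length $n$ if $(s,u,\mathbf n)$ is a point. We denote this point by $s@u$. A formula is *$a$-local* if it has the same truth value at any two points $(s,u,c)$ and $(t,v,d)$ with $s\sim_at$ and $u|c_a=v|d_a$. Define
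$$\mathsf{sync}:=\bigwedge_{a\in A}[a]\bot,\qquad \hat B_a\varphi:=\hat K_a([a]\bot\wedge\varphi),\qquad\Diamond_a\varphi:=\hat K_a(\mathsf{sync}\wedge\varphi),$$
with duals $B_a$ and $\Box_a$.

**Lemma 14.** *Let $(s,u,c)$ be a point of a system, $n=|u|$ and $m=c_a$.*

1. *The state $s$ is alive at every prefix of $u$. If $n\ge1$, then $(s,u,\mathbf{n-1})$ is a point.*
2. *Boolean combinations of formulas $\hat K_a\varphi$ are $a$-local.*
3. *$s,u,c\vDash\hat B_a\varphi$ iff $\varphi$ holds at some point $(t,u|m,d)$ with $t\sim_as$ and $d_a=m$.*
4. *$s,u,c\vDash\Diamond_a\varphi$ iff $t@(u|m)\vDash\varphi$ for some $t\sim_as$ alive at $u|m$.*

*Proof.* By (S1) and (S2), the sets $X_v$ are upward closed and shrink as $v$ grows. For $|v|=j\ge1$, the set $X_v$ is generated by pairs with cuts at most $\mathbf{j-1}$. This gives item 1. The other items follow from the clause for $\hat K_a$, because $[a]\bot$ holds at $(t,v,d)$ iff $d_a=|v|$. ∎

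Thus $\hat B_a$ has the truth condition of the epistemic modality of [3, 4]. At the empty context it is the ordinary diamond of $M$.

## 3 Solutions as fixed points

A message may eliminate the very states that distinguished two surviving states. We show that the distinction remains expressible.

Fix a word $\rho$ that lists every agent once. For each agent $a$ fix an agent $a'\ne a$, and put
$$\mathsf{mark}_a:=\hat B_a\langle a'\rangle\langle a'\rangle\top,\qquad
\mathsf Y_a\chi:=\Diamond_a\big\langle\,\mathsf{sync}\vee(\langle\rho\rangle\mathsf{sync}\wedge\chi)\,\big\rangle\langle a\rangle\mathsf{mark}_a .$$
Both formulas are $a$-local. The message in $\mathsf Y_a\chi$ can always be sent when everyone is up to date. If $\chi$ held one message earlier, it could also have been sent while everyone was one message behind. Only in that case can $a$, on reading it, imagine that $a'$ is two messages behind.

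**Lemma 15.** *Let $\chi$ be $a$-local, $(s,u,c)$ a point of a system, and $m=c_a$. Then $s,u,c\vDash\mathsf Y_a\chi$ iff $m\ge1$ and $s@(u|(m-1))\vDash\chi$.*

*Proof.* Let $v=u|m$ and let $\mu$ be the message in $\mathsf Y_a\chi$. By Lemma 14(1) and locality, $[\![\mu]\!]_v$ consists of

- (i) the pairs $(t,\mathbf m)$ with $t$ alive at $v$, and
- (ii) if $m\ge1$, the pairs $(t,\mathbf{m-1})$ with $t$ alive at $v$ and $t@(u|(m-1))\vDash\chi$.

In particular $\mu$ can be sent at $s@v$. By Lemma 14(3) and (4), $\mathsf Y_a\chi$ holds at $(s,u,c)$ iff there is a point $(t,v\oplus\mu,d)$ with $t\sim_as$, $d_a=m+1$ and $d_{a'}\le m-1$. By (S3), such a point exists iff there is a pair of kind (ii) with $t\sim_as$. Since $s$ is alive at $v$ and $\chi$ is $a$-local, this is the stated condition. ∎

**Lemma 16 (Recall Lemma).** *For every formula $\varphi$ and cut $c$ there is a formula $\varphi^c$ such that, at every point $(s,u,c)$ of every system, $s,u,c\vDash\varphi^c$ iff $s\vDash\varphi$.*

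*Proof.* For histories $\alpha$, define $\varphi_\alpha$ by induction on $\varphi$. The translation fixes atoms and $\top$, commutes with $\neg$ and $\vee$, and satisfies
$$(\hat K_a\chi)_\alpha=\hat B_a\langle\alpha\rangle\hat K_a\chi,\qquad
(\langle\psi\rangle\chi)_\alpha=\psi_\alpha\wedge\chi_{\alpha\psi},\qquad
(\langle a\rangle\chi)_\alpha=\begin{cases}\chi_{\alpha a}&\text{if }|\alpha|_a<|\alpha|_!\\ \bot&\text{otherwise.}\end{cases}$$
By induction on $\varphi$, if $s\bowtie\alpha$ then $s\vDash\varphi_\alpha$ iff $s\vDash\langle\alpha\rangle\varphi$. The Boolean and dynamic cases follow from Lemma 12. In the epistemic case, locality gives $\hat K_a\chi$ the same value after $\alpha$ in all states $t\sim_as$ that execute $\alpha$, and $s$ is one of them.

So at the empty context $\varphi$ is equivalent to $\varphi_\epsilon$, a Boolean combination of atoms and of formulas $\chi$ beginning with some $\hat K_a$. Obtain $\varphi^c$ by replacing each such constituent $\chi$ by $\mathsf Y_a^{c_a}\chi$. By $c_a$ applications of Lemma 15, or by locality if $c_a=0$, this formula holds at $(s,u,c)$ iff $s\vDash\chi$. ∎

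A *field* is a Boolean subalgebra of $\mathcal P(W)$. For a system $\mathcal S$, let $\operatorname{Def}(\mathcal S)$ be the field of all sets $\{s:s\vDash\varphi\}$. The *section* of $E\subseteq W\times\mathbb N^A$ at $c$ is $\{s:(s,c)\in E\}$. For a field $D$, a *$D$-set of level $n$* is a subset of $W\times[0,n]^A$ whose sections belong to $D$.

**Lemma 17.** *Let $\mathcal S$ be a system, $D=\operatorname{Def}(\mathcal S)$, and $u=u_\sigma$ with $|\sigma|=n$. Every set $[\![\psi]\!]_u$ is a $D$-set. Moreover, the sets $[\![\psi]\!]_u$ are exactly the sets $X_u\cap E$ with $E$ a $D$-set of level $n$.*

*Proof.* By Lemma 12, the section of $[\![\psi]\!]_u$ at $c$ is defined by $\bigvee_\alpha\langle\alpha\rangle\psi$, where $\alpha$ ranges over the finitely many histories with messages $\sigma$ and cut $c$. So $[\![\psi]\!]_u$ is a $D$-set included in $X_u$.

Conversely, let $\varphi_c$ define the section of $E$ at $c$. Then $X_u\cap E=[\![\psi]\!]_u$ for
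$$\psi=\bigvee_{c\in[0,n]^A}\Big((\varphi_c)^c\wedge\bigwedge_{a\in A}\langle a\rangle^{n-c_a}[a]\bot\Big),$$
because the conjunction over $A$ says that the current cut is $c$. ∎

We now turn Lemma 17 into a definition, with $D$ as a parameter.

**Definition 18 (Runs).** Put $X_0=W\times\mathbb N^A$. A *run* is a sequence $u=(X_1,\dots,X_n)$ in which each $X_{j+1}$ is ${\uparrow}E$ for some $E\subseteq X_j\cap(W\times[0,j]^A)$. We put $X_u=X_n$. For a field $D$, a *$D$-step* appends ${\uparrow}(X_u\cap E)$ to $u$, where $E$ is a $D$-set of level $n$.

The system $\mathcal S_D$ has all runs as contexts. In it, $u\preccurlyeq v$ iff $v$ is obtained from $u$ by zero or more $D$-steps, and $u\oplus\psi$ appends ${\uparrow}[\![\psi]\!]_u$ to $u$. We write $\vDash_D$ for its satisfaction relation and put $F(D)=\operatorname{Def}(\mathcal S_D)$.

This definition is not circular. The points and the relation $\preccurlyeq$ are given in advance, and $\vDash_D$ and $\oplus$ are defined together by induction on formulas.

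**Theorem 19 (Fixed points).** *The map $\mathcal S\mapsto\operatorname{Def}(\mathcal S)$ is a bijection from the solutions on $M$ to the fields $D$ with $F(D)=D$. In the solution corresponding to $D$,*
$$s,\alpha\vDash\varphi\quad\text{iff}\quad s\vDash_D\langle\alpha\rangle\varphi .$$
*Moreover, for such $D$, the sets $[\![\varphi]\!]_u$ of $\mathcal S_D$ are $D$-sets whenever $\epsilon\preccurlyeq u$.*

*Proof.* Let $\mathcal S$ be a solution and $D=\operatorname{Def}(\mathcal S)$. To each sequence of formulas $\sigma$ associate the run $r(\sigma)=(X_{\sigma|1},\dots,X_\sigma)$. By Lemma 17, the runs $r(\sigma\psi)$ are exactly those obtained from $r(\sigma)$ by a $D$-step. Hence $r$ maps the extensions of $\sigma$ onto $\{v:r(\sigma)\preccurlyeq v\}$. By induction on $\varphi$,
$$s,\sigma,c\vDash\varphi\quad\text{iff}\quad s,r(\sigma),c\vDash_D\varphi .$$
The case $\hat K_a$ uses the surjectivity just noted. In the case $\langle\psi\rangle\varphi$, the hypothesis for $\psi$ gives $r(\sigma\psi)=r(\sigma)\oplus\psi$. The other cases are immediate. Taking $\sigma=\epsilon$ shows that $F(D)=D$ and that $\mathcal S$ is determined by $D$ as stated.

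Conversely, let $F(D)=D$. By Lemma 17 applied to $\mathcal S_D$, the map $\sigma'\mapsto u_{\sigma'}$ sends the extensions of $\sigma$ onto $\{v:u_\sigma\preccurlyeq v\}$. With Lemma 17, this proves the last claim of the theorem. Now take the sequences of formulas as contexts, with concatenation and the prefix order, and put $X_\sigma:=X_{u_\sigma}$. Induction on $\varphi$ shows as before that $s,\sigma,c\vDash\varphi$ iff $s,u_\sigma,c\vDash_D\varphi$. So (S1)–(S3) hold, and we have a syntactic system whose field is $F(D)=D$. ∎

## 4 Models with and without solutions

### 4.1 Image-finite models

Let $W_k(s)$ be the set of states reachable from $s$ in at most $k$ steps along the relations $\sim_a$. Two runs of equal length *agree on* $U\subseteq W$ if corresponding entries have the same intersection with $U\times\mathbb N^A$. Two fields *agree on* $U$ if their members have the same intersections with $U$.

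**Lemma 20.** *If the runs $u,u'$ and the fields $D,D'$ agree on $W_{\deg\varphi}(s)$, then $s,u,c\vDash_D\varphi$ iff $s,u',c\vDash_{D'}\varphi$.*

*Proof.* By induction on $\varphi$. Let $U=W_{\deg\varphi}(s)$. Only two cases need an argument.

- Case $\hat K_a\chi$. Let $(t,v,d)$ be a witness, so that $v$ arises from $u|c_a$ by $D$-steps. Replace each section used in these steps by a member of $D'$ with the same intersection with $U$, and apply the resulting $D'$-steps to $u'|c_a$. Steps act on each state separately, so we get a run $v'$ that agrees with $v$ on $U$. As $W_{\deg\chi}(t)\subseteq U$, the point $(t,v',d)$ is a witness too. The converse is symmetric.
- Case $\langle\psi\rangle\chi$. For $t\in W_{\deg\chi}(s)$ we have $W_{\deg\psi}(t)\subseteq U$. By the hypothesis for $\psi$, the two extensions of $\psi$ coincide at such $t$. So $u\oplus\psi$ and $u'\oplus\psi$, each computed in its own system, agree on $W_{\deg\chi}(s)$. Now apply the hypothesis for $\chi$. ∎

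*Proof of Theorem 7.* First let $M$ be image-finite and contracted. Let $D_0$ be the field of sets definable in basic modal logic. Since $\hat B_a$ is the ordinary diamond at the empty context, $D_0\subseteq F(D)$ for every field $D$. By the Hennessy–Milner theorem, $D_0$ separates any two states. So every field $D\supseteq D_0$ agrees with $\mathcal P(W)$ on every finite set.

The sets $W_k(s)$ are finite. Lemma 20 therefore shows that $\vDash_D$ equals $\vDash_{\mathcal P(W)}$ for all $D\supseteq D_0$. Thus $F$ has the constant value $D^\ast=F(\mathcal P(W))$ on these fields. Both $D^\ast$ and every fixed point of $F$ include $D_0$, so $D^\ast$ is the unique fixed point. By Theorem 19 there is exactly one solution, and it is given by
$$s,\alpha\vDash\varphi\quad\text{iff}\quad s\vDash_{\mathcal P(W)}\langle\alpha\rangle\varphi.\tag{1}$$

Now let $M$ be any image-finite model, and let $\pi:M\to M'$ be its quotient by bisimilarity. The model $M'$ is image-finite and contracted. The map $\pi$ is surjective, preserves atoms, and sends the $a$-class of $s$ onto that of $\pi(s)$. Hence a pair of relations on $M'$ satisfies Definition 4 iff its inverse image on $M$ does. The invariant solutions on $M$ are exactly the solutions that are such inverse images, so there is exactly one. ∎

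### 4.2 A model without solutions

We need to express that $D$ separates two states. Define
$$\mathsf N_a\varphi:=\hat K_a\langle\rho\rangle(\mathsf{sync}\wedge\varphi).$$
For a run $u$ of length $n\ge1$ and $Z\in D$, let $u^Z$ be the result of the $D$-step with
$$E=(W\times\{\mathbf n\})\cup(Z\times\{\mathbf{n-1}\}).$$

**Lemma 21.** *The following hold in $\mathcal S_D$.*

1. *$s,u,c\vDash_D\mathsf N_a\varphi$ iff $t@v\vDash_D\varphi$ for some run $v$ obtained from $u|c_a$ by one $D$-step and some $t\sim_as$ alive at $v$.*
2. *The same states are alive at $u$ and at $u^Z$. For such a state $s$, we have $s@u^Z\vDash_D\mathsf{mark}_a$ iff the $a$-class of $s$ contains an alive member of $Z$.*

*Proof.* The formula $\langle\rho\rangle\mathsf{sync}$ holds at $(t,v,d)$ iff all entries of $d$ equal $|v|-1$. With $d_a=c_a$ this forces $|v|=c_a+1$, and item 1 follows from Lemma 14(1).

The last entry of $u^Z$ is generated by the pairs $(t,\mathbf n)$ with $t$ alive at $u$, and the pairs $(t,\mathbf{n-1})$ with $t\in Z$ alive at $u$. It contains some $(t,d)$ with $d\le\mathbf{n+1}$, $d_a=n+1$ and $d_{a'}\le n-1$ exactly when $t$ is an alive member of $Z$. This gives item 2. ∎

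Fix distinct agents $a,b$ and put $\mathsf{split}:=\Diamond_b\mathsf{mark}_a\wedge\Diamond_b\neg\mathsf{mark}_a$. We first see that invariance cannot be dropped from Theorem 7.

**Example 22.** Let $W=\{1,2,3\}$, let all atoms be false, and let the only non-trivial links be $1\sim_a2$ and $2\sim_b3$. All three states are bisimilar. Take $D=\mathcal P(W)$. By Lemma 21, the formula $\langle\top\rangle\langle\rho\rangle\mathsf N_b\mathsf{split}$ defines the states whose $b$-class meets two $a$-classes, namely $\{2,3\}$. Exchanging $a$ and $b$ defines $\{1,2\}$. So $F(D)=D$, which gives a second, non-invariant solution.

*Proof of Theorem 8.* Enumerate the atoms as $p_0,p_1,\dots$. Let $W=\mathbb N\cup\{\infty\}$ and $V(p_i)=\{i\}$. Let $\sim_a$ be the identity and let all other relations be universal. So at most one atom is true, and $a$ knows which one, if any.

Suppose that there is a solution. By Theorem 19 there is a field $D$ with $F(D)=D$. It contains $\{i\}$ for every $i\in\mathbb N$. Consider
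$$\mathsf{iso}:=\mathsf N_a\neg\mathsf N_a\mathsf{split}.$$
The runs obtained from $\epsilon$ by one $D$-step are the runs $v_Z=(Z\times\mathbb N^A)$ with $Z\in D$. As $\sim_a$ is the identity, $s\vDash_D\mathsf{iso}$ iff $\mathsf N_a\mathsf{split}$ fails at $s@v_Z$ for some $Z\in D$ containing $s$.

If $Z=\{s\}$, it does fail, because $\mathsf{split}$ needs two alive states. If $Z$ contains $s$ and some $i\in\mathbb N\setminus\{s\}$, it holds, with witness $(v_Z)^{\{i\}}$. Hence $\mathsf{iso}$ is true in every $i\in\mathbb N$, and it is true in $\infty$ iff $\{\infty\}\in D$. We distinguish two cases.

- Case $\{\infty\}\notin D$. Then $\neg\mathsf{iso}$ defines $\{\infty\}$. So $\{\infty\}\in F(D)=D$, a contradiction.
- Case $\{\infty\}\in D$. Then some formula $\varphi$ defines $\{\infty\}$ in $\mathcal S_D$. Choose $i$ such that $p_i$ does not occur in $\varphi$, and let $\pi$ be the transposition of $i$ and $\infty$. It preserves all relations and all atoms other than $p_i$. It maps $D$ onto itself, because $D$ contains $\{i\}$ and $\{\infty\}$. Acting on runs, it therefore preserves $D$-steps. By induction on formulas $\chi$ without $p_i$, we get $s,u,c\vDash_D\chi$ iff $\pi s,\pi u,c\vDash_D\chi$. So $i\vDash_D\varphi$, a contradiction. ∎

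In this model the state $\infty$ can be named if and only if it cannot be named. On countable models, such an obstacle can always be removed by supplying names.

**Proposition 23.** *Let $M$ be countable and let $P_0\subseteq P$ be infinite. The valuation of the atoms in $P_0$ can be changed so that the resulting model has a solution.*

*Proof.* Call a run *$D$-valued* if all sections of its entries lie in $D$. If $D$ is countable, there are countably many such runs. By closing off in $\omega$ stages we obtain a countable field $D$, containing all $V(p)$, with the following properties. For every formula $\varphi$, every assignment of members of $D$ to its atoms, and every $D$-valued run $u$, in $\mathcal S_{\mathcal P(W)}$:

- (i) $[\![\varphi]\!]_u$ is a $D$-set;
- (ii) if $\hat K_a\varphi$ holds at a point $(s,u,c)$, it has a witness whose run is $D$-valued.

The runs reached from a $D$-valued run by $D$-steps are exactly its $D$-valued extensions. So, for valuations with values in $D$, the relations $\vDash_D$ and $\vDash_{\mathcal P(W)}$ agree on $D$-valued runs. This follows by induction on formulas, using (i) for $\langle\psi\rangle$ and (ii) for $\hat K_a$.

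Let the atoms in $P_0$ enumerate $D$. Then $D\subseteq F(D)$, and $F(D)\subseteq D$ by (i). Theorem 19 gives a solution. ∎

## 5 Model checking

Fix a finite model. In this section we work in $\mathcal S_{\mathcal P(W)}$, where $\preccurlyeq$ is the prefix order. We write $uX$ for a run that extends $u$ by the entry $X$.

Runs have unbounded length, and their entries have unboundedly many minimal elements. However, the entries are upward closed. An agent's position in a run can therefore be moved forward to the last position that looks the same, and only boundedly many positions need to be stored.

For $I=\{m_1<\dots<m_l\}\subseteq\mathbb N$, the *trace* of $X$ on $I$ is
$$\operatorname{tr}(X,I)=\{(s,j)\in W\times[1,l]^A:(s,(m_{j_a})_{a\in A})\in X\}.$$

**Lemma 24.** *Let $|u|=n$ and $n\in I\subseteq[0,n]$. As $uX$ ranges over the one-step extensions of $u$, the traces $\operatorname{tr}(X,I)$ are exactly the upward closed subsets of $\operatorname{tr}(X_u,I)$. Moreover, $\operatorname{tr}(X,I\cup\{n+1\})$ can be computed from $\operatorname{tr}(X,I)$.*

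*Proof.* The set $X$ is an upward closed subset of $X_u$. Conversely, given an upward closed subset of the trace, let $E$ be the corresponding subset of $W\times I^A$ and take $X={\uparrow}E$. Finally, $X$ is generated by pairs with cuts at most $\mathbf n$. So membership in $X$ is unaffected by changing an entry $n+1$ to $n$. ∎

Below, 'determines' means 'determines by a finite table that we can compute'. Stored positions are referred to by their rank.

**Definition 25 (Monitor).** A *monitor* assigns to each run $u$ an element $q(u)$ of a given finite set, and a set $I(u)$ with $|u|\in I(u)\subseteq[0,|u|]$. The value $q(\epsilon)$ is given, and:

- (M1) $I(uX)\subseteq I(u)\cup\{|u|+1\}$;
- (M2) $q(u)$ determines $|I(u)|$ and $\operatorname{tr}(X_u,I(u))$;
- (M3) $q(u)$ and $\operatorname{tr}(X,I(u))$ determine $q(uX)$, and which members of $I(u)$ lie in $I(uX)$.

By Lemma 24, there is a monitor with $I(u)=\{|u|\}$ and $q(u)=\operatorname{tr}(X_u,I(u))$. Two monitors have a *product*, with $I=I_1\cup I_2$. Its value records $q_1(u)$, $q_2(u)$, which members of $I(u)$ lie in $I_1(u)$ and in $I_2(u)$, and $\operatorname{tr}(X_u,I(u))$.

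Given a monitor and $k\ge0$, the *window* at position $m\le n=|u|$ is
$$w(u,m)=\big(q(u|m),\dots,q(u|\min(m+k,n))\big).$$
It is *full* if it has $k+1$ entries. On passing from $u$ to $uX$, full windows stay the same and the others are extended by $q(uX)$.

Let $I^+(u)$ be the set of positions $m$ for which there is $j\in I(u)$ with $m\le j$ such that no position in $[m+1,j]$ has the same window as $m$. Then $I(u)\subseteq I^+(u)$. Let $q^+(u)$ list, for the members of $I^+(u)$ in increasing order, their windows and whether they lie in $I(u)$, together with $\operatorname{tr}(X_u,I^+(u))$.

**Lemma 26.** *$(q^+,I^+)$ is a monitor, and $q^+(u)$ determines $q(u)$.*

*Proof.* The size of $I^+(u)$ is at most $|I(u)|$ times the number of possible windows, so $q^+$ takes its values in a computable finite set. The last listed window is $(q(u))$. Condition (M2) is clear.

For (M1), let $n=|u|$ and let $m\le n$ belong to $I^+(uX)$, with witness $j\in I(uX)$. If $m\ge n-k$, all later positions of $u$ have shorter windows, so $m\in I^+(u)$ with witness $n$. Otherwise $w(u,m)$ is full. Put $j'=\min(j,n)\in I(u)$. A position in $[m+1,j']$ with the same window as $m$ in $u$ would still have the same window as $m$ in $uX$, which is impossible. So $m\in I^+(u)$ with witness $j'$.

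For (M3), put $J=I^+(u)\cup\{n+1\}$. From $q^+(u)$ and $\operatorname{tr}(X,I^+(u))$ we obtain $q(uX)$, the members of $J$ that lie in $I(uX)$, the new windows of the members of $J$, and $\operatorname{tr}(X,J)$. It remains to find which $m\in J$ lie in $I^+(uX)$. Let $j\in I(uX)$. If some position in $[m+1,j]$ has the same window as $m$ in $uX$, the last such position lies in $I^+(uX)\subseteq J$. So it suffices to inspect $J$. ∎

We say that $(q,k)$ *decides* $\varphi$ if, for points $(s,u,c)$, the state $s$ and the windows $w(u,c_a)$ for $a\in A$ determine whether $s,u,c\vDash\varphi$. This is preserved if $k$ is increased, or if $q$ is replaced by a monitor whose value determines that of $q$.

**Proposition 27.** *For every formula one can compute a pair $(q,k)$ that decides it.*

*Proof.* By induction on the formula. Atoms, $\top$ and negation are immediate, and disjunction uses a product.

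*Case $\langle a\rangle\varphi$.* If $(q,k)$ decides $\varphi$, then $(q,k+1)$ decides $\langle a\rangle\varphi$. The longer window at $c_a$ tells whether $c_a<|u|$ and, if so, gives the shorter window at $c_a+1$.

*Case $\langle\psi\rangle\varphi$.* Let $(q,k)$ decide both $\psi$ and $\varphi$. For $c\in I(u)^A$, the pair $(s,c)$ lies in ${\uparrow}[\![\psi]\!]_u$ iff $s,u,d\vDash\psi$ for some $d\le c$. Raise each $d_a$ to the last position up to $c_a$ with the same window. The result is a point, it still satisfies $\psi$, and its cut lies in $I^+(u)^A$. Hence $q^+(u)$ determines $\operatorname{tr}({\uparrow}[\![\psi]\!]_u,I(u))$, and by (M3) it determines $q(u\oplus\psi)$.

Now consider any point $(s,u,c)$. If the $q^+$-window at $c_a$ is full, the $q$-window at $c_a$ is the same in $u$ and in $u\oplus\psi$. If it is not full, it ends with $q^+(u)$, which gives the additional entry $q(u\oplus\psi)$. So $(q^+,k)$ decides $\langle\psi\rangle\varphi$.

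*Case $\hat K_a\varphi$.* Let $(q,k)$ decide $\varphi$. Given a point $(s,u,c)$, put $m=c_a$. For a run $v$ extending $u|m$, let the *record* of $v$ consist of

- $q^+(v)$ and $w(v,m)$,
- the rank of $m$ in $I^+(v)\cup\{m\}$, and whether $m\in I^+(v)$,
- $\operatorname{tr}(X_v,I^+(v)\cup\{m\})$.

There are finitely many records, and that of $u|m$ is determined by $q^+(u|m)$. By Lemma 26, and Lemma 24 applied to $I^+(v)\cup\{m\}$, the record of $v$ determines the set of records of its one-step extensions.

Given $s$, the record of $v$ also determines whether $\varphi$ holds at some point $(t,v,d)$ with $t\sim_as$ and $d_a=m$. Indeed, each $d_b$ with $b\ne a$ may be raised to the last position of $v$ with the same window, and that position lies in $I^+(v)$.

So the truth of $\hat K_a\varphi$ is a reachability question in a finite graph, with a source determined by $q^+(u|m)$. Hence $(q^+,0)$ decides $\hat K_a\varphi$. ∎

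*Proof of Theorem 9.* Compute the quotient of the model by bisimilarity. By (1), it suffices to evaluate $\langle\alpha\rangle\top$ and $\langle\alpha\rangle\varphi$ at the empty run of the quotient. Proposition 27 does this. ∎

## 6 Non-axiomatisability

A *domino system* is a finite set $T$ with relations $R_1,R_2\subseteq T^2$. Let $\delta_1=(1,0)$ and $\delta_2=(0,1)$. A *periodic tiling* is a map $\tau:(\mathbb Z/k\mathbb Z)^2\to T$, for some $k\ge1$, such that $(\tau(x),\tau(x+\delta_i))\in R_i$ for all $x$ and $i$. Gurevich and Koryakov [10] proved that the existence of a periodic tiling is undecidable. The systems that have one are recursively enumerable, so the systems that have none are not.

We construct a formula that is satisfiable exactly when a periodic tiling exists. It describes a run that marks all cells of a grid, one at a time. Since runs are finite, the grid is finite up to indistinguishability, even in an infinite model.

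Fix an agent $a$, let $b=a'$, and write $\mathsf{mark}$ for $\mathsf{mark}_a$. We use distinct atoms $g,e_1,e_2$ and $p_\kappa$ for $\kappa\in T$. With $i$ ranging over $\{1,2\}$, define
$$\begin{aligned}
\mathsf S_i\varphi&:=\Diamond_a\big(e_i\wedge\Diamond_b(\neg e_i\wedge\Diamond_a(g\wedge\varphi))\big)\\
\mathsf{new}&:=\mathsf{mark}\wedge\neg\mathsf Y_a\mathsf{mark}\\
\mathsf{last}&:=g\wedge\mathsf Y_a\mathsf{new}\\
\mathsf{one}&:=\neg\mathsf N_b\big(\Diamond_b(\mathsf{last}\wedge\mathsf{mark})\wedge\Diamond_b(\mathsf{last}\wedge\neg\mathsf{mark})\big)\\
\mathsf{closed}&:=\textstyle\bigwedge_i\neg\mathsf N_b\big(g\wedge\mathsf S_i\mathsf{mark}\wedge\neg\Diamond_b(g\wedge\mathsf{mark})\big)\\
\mathsf{comm}&:=\neg\mathsf N_b\big(g\wedge\mathsf S_1\mathsf S_2\mathsf{mark}\wedge\mathsf S_2\mathsf S_1\neg\mathsf{mark}\big)\\
\mathsf{cell}&:=\mathsf{mark}\wedge\mathsf S_1\top\wedge\mathsf S_2\top\wedge\textstyle\bigvee_\kappa\Diamond_ap_\kappa\wedge\bigwedge_i\bigwedge_{(\kappa,\lambda)\notin R_i}\neg(\Diamond_ap_\kappa\wedge\mathsf S_i\Diamond_ap_\lambda)\\
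\Phi&:=\hat K_b\Big([a]\bot\wedge B_a\mathsf{one}\wedge\Box_a\big(\Diamond_bg\wedge\Box_b(g\to\mathsf{cell})\wedge\mathsf{closed}\wedge\mathsf{comm}\big)\Big).
\end{aligned}$$

At a given run, $y$ is an *$i$-successor* of $x$ if there is a path $x\sim_ax'\sim_by'\sim_ay$ of alive states with $x'\in V(e_i)$, $y'\notin V(e_i)$ and $y\in V(g)$. At points $x@u$, the operator $\mathsf S_i$ is the diamond of this relation.

**Lemma 28.** *If there is a periodic tiling, then $\Phi$ holds at the empty history in some state of a finite contracted model, under its unique solution.*

*Proof.* Let $\tau$ be a tiling of $(\mathbb Z/k\mathbb Z)^2$. Take a state $r$ and, for each cell $x$, a set $C_x$ of five states $g_x,o_{1,x},o_{2,x},\iota_{1,x},\iota_{2,x}$.

The $a$-classes are $\{r\}$ and the sets $C_x$. One $b$-class consists of $r$ and all the $g_x$, and the other $b$-classes are the pairs $\{o_{i,x},\iota_{i,x+\delta_i}\}$. Any further agents have the identity relation. The atom $g$ holds exactly at the $g_x$, the atom $e_i$ at the $o_{i,x}$, and $p_\kappa$ at the $g_x$ with $\tau(x)=\kappa$. Finitely many further atoms give all states distinct valuations. The model is contracted, so by (1) we may work in $\mathcal S_{\mathcal P(W)}$.

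Enumerate the cells as $x_1,\dots,x_{n-1}$. Let $u=(X_1,\dots,X_n)$, where $X_1=W\times\mathbb N^A$ and, for $j\ge2$,
$$X_j={\uparrow}\Big((W\times\{\mathbf{j-1}\})\cup\big((C_{x_1}\cup\dots\cup C_{x_{j-1}})\times\{\mathbf{j-2}\}\big)\cup\{(r,\mathbf0)\}\Big).$$
This is a run at which all states are alive. We have $g_{x_l}@(u|j)\vDash\mathsf{mark}$ iff $j>l$. So at each prefix of $u$, at most one $g$-state satisfies $\mathsf{new}$. After any one-step extension of that prefix, at most one state satisfies $\mathsf{last}$. Hence $\mathsf{one}$ holds at every point with context $u$.

At any run, the only possible $i$-successor of $g_x$ is $g_{x+\delta_i}$. This gives $\mathsf{closed}$ and $\mathsf{comm}$. At $u$ these successors exist and all $g_x$ are marked, so every $g_x@u$ satisfies $\mathsf{cell}$.

Let $d_b=0$ and let the other entries of $d$ be $n$. Then $(r,u,d)$ is a point, and it witnesses $r\vDash\Phi$. ∎

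**Lemma 29.** *If $\Phi$ holds at the empty history in some solution on some model, then there is a periodic tiling.*

*Proof.* Let $D$ be the field of the solution. By Theorem 19 we may work in $\mathcal S_D$. Let $(r,u,d)$ be a witness for $\Phi$ and put $n=|u|$. Then $\epsilon\preccurlyeq u$, $d_b=0$ and $d_a=n$. Let $H$ be the set of $g$-states in the $b$-class of $r$ that are alive at $u$. Then $H\neq\emptyset$, $x@u\vDash\mathsf{cell}$ for all $x\in H$, and $r@u\vDash\mathsf{closed}\wedge\mathsf{comm}$.

Let $D_a$ be the field of those members of $D$ that are unions of $a$-classes. Write $x\equiv y$ if no member of $D_a$ separates $x$ from $y$. We use two facts.

- (a) If $\chi$ is $a$-local and $\epsilon\preccurlyeq v$, there is $Z\in D_a$ such that, for $t$ alive at $v$, we have $t@v\vDash\chi$ iff $t\in Z$. Indeed, $\{t:t@v\vDash\chi\}\in D$ by Theorem 19. The closure of this set under $\sim_a$ is definable with $\hat B_a$, and by locality it adds no alive state.
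- (b) If $Z\in D_a$ and $|v|\ge1$, then $v^Z$ has the same alive states as $v$, and $\mathsf{mark}$ holds at exactly those in $Z$. This is Lemma 21(2).

*Step 1: $H$ meets only finitely many $\equiv$-classes.* The formula $\mathsf{mark}$ is false at the empty run and true at $x@u$ for $x\in H$. So each $x\in H$ satisfies $\mathsf{new}$ at $u|j$ for some $j\in[1,n]$.

Suppose that $x,y\in H$ do so for the same $j$, and that $Z\in D_a$ contains $x$ but not $y$. At $(u|j)^Z$ both states satisfy $\mathsf{last}$, and only $x$ satisfies $\mathsf{mark}$. Let $d'$ be $d$ with its $b$-entry raised to $j$. Then $(r,u,d')$ is a point at which $\mathsf{one}$ fails. This contradicts $r,u,d\vDash B_a\mathsf{one}$. So $H$ meets at most $n$ classes.

*Step 2: successors stay in $H$ up to $\equiv$.* Let $y$ be an $i$-successor of $x\in H$ at $u$. If $y$ is equivalent to no member of $H$, Step 1 gives, by a finite intersection, a set $Z\in D_a$ that contains $y$ and is disjoint from $H$. Then $x@u^Z$ refutes $\mathsf{closed}$.

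Choose a finite set $G\subseteq H$ with one representative of each class that meets $H$. By $\mathsf{cell}$ and what we just proved, there are maps $f_1,f_2:G\to G$ such that $f_i(x)$ is equivalent to an $i$-successor of $x$.

*Step 3: the maps commute.* For $Z\in D_a$, apply (a) to $\mathsf S_i\mathsf{mark}$ at $u^Z$. This gives a set $\operatorname{pre}_i(Z)\in D_a$ whose alive members are the states with an $i$-successor in $Z$. If $x\in G$ and $f_i(x)\in Z$, then $x\in\operatorname{pre}_i(Z)$.

Suppose that $f_2f_1(x)\neq f_1f_2(x)$. Some $Z\in D_a$ contains the first state and not the second. Then $x\in\operatorname{pre}_1(\operatorname{pre}_2(Z))$ and $x\in\operatorname{pre}_2(\operatorname{pre}_1(W\setminus Z))$. So $x@u^Z$ refutes $\mathsf{comm}$.

*Step 4: the tiling.* For $x\in G$ choose $\kappa(x)\in T$ with $x@u\vDash\Diamond_ap_{\kappa(x)}$. By (a), an $i$-successor of $x$ equivalent to $f_i(x)$ satisfies $\Diamond_ap_{\kappa(f_i(x))}$. So $\mathsf{cell}$ gives $(\kappa(x),\kappa(f_i(x)))\in R_i$. As $G$ is finite, there is $k\ge1$ with $f_i^{2k}=f_i^k$ for both $i$. For any $x\in G$,
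$$\tau(m_1,m_2)=\kappa\big(f_1^{k+m_1}f_2^{k+m_2}(x)\big)\qquad(0\le m_1,m_2<k)$$
is a periodic tiling. ∎

*Proof of Theorem 10.* By Lemmas 28 and 29, $\neg\Phi$ is $\epsilon$-valid on $\mathcal C$ iff there is no periodic tiling. So the $\epsilon$-validities are not recursively enumerable.

For the $\ast$-validities we use, as in [4], a formula that characterises the empty history. By Lemma 14(1) and (3), the formula $\mathsf{empty}:=\mathsf{sync}\wedge B_a[b]\bot$ holds at a point iff its context is empty. Hence $\mathsf{empty}\to\neg\Phi$ is $\ast$-valid on $\mathcal C$ iff $\neg\Phi$ is $\epsilon$-valid on $\mathcal C$. ∎

## 7 Single-agent case

The assumption of two agents in Theorem 8 is necessary.

**Proposition 30.** *If $A=\{a\}$, every model has exactly one solution.*

*Proof.* Definition 4 relates only states in the same class, so we may assume that $\sim_a$ is universal. In any system, a formula $\hat K_a\chi$ then has the same value in all states at the empty context. The translation $\varphi_\epsilon$ of Lemma 16 needs no second agent. It shows that each $\varphi$ is equivalent at the empty context to a propositional formula, which may depend on the system.

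This formula can serve as $\varphi^c$ for every $c$, so the proofs of Lemma 17 and Theorem 19 still apply. It also follows that $F(D)$ is the field of propositionally definable sets, whatever $D$ is. Hence $F$ has exactly one fixed point. ∎

## 8 Comparison to other works

**Asynchronous announcements.** The circular semantics and its presentation by states, message sequences and cuts come from [11, 12]. These works allow arbitrary accessibility relations, and they give complexity results for their two restricted cases. We treat equivalence relations and unrestricted messages, and our proofs use both assumptions. The modality $\hat B_a$ comes from [3], and the idea of defining the empty history from [4]. Lemma 15 extends that idea from recognising the initial situation to recovering what was true in it. An explicit quantifier is added to the non-factual logic in [2]. Here the quantification is already present in $K_a$.

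**Circular definitions.** Knowledge-based programs can have no implementation or several [7], for the related reason that the possible runs depend on what agents know. Arbitrary public announcement logic avoids a similar circle by quantifying only over quantifier-free announcements [1]. The logic of [6] recovers the unrestricted reading by enlarging the language. Replacing formulas by bisimulation-closed sets on finite models is a standard step in that literature. Here a message also constrains the cuts at which it may have been sent, and it is the Recall Lemma that makes the step available. The argument for Theorem 8 is a relative of the definability paradoxes of Richard and König.

**Proof techniques.** Yesterday operators have been added as primitives to dynamic epistemic logic, see [13], whereas $\mathsf Y_a$ is definable. Our monitors adapt the idea of latest appearance records [9]. Testing a grid by quantifying over announcements goes back to French and van Ditmarsch [8]. The formula $\mathsf{one}$ adds finiteness, which turns undecidability into non-axiomatisability.

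## 9 Conclusion and future research

With two or more agents, the circular truth conditions for factual asynchronous knowledge have a unique invariant solution on every image-finite S5 model, and it is computable on finite models. They cannot be satisfied on all countable models. Their logic has no recursive axiomatisation, whether over finite models or over all solutions. If agents are allowed to imagine messages that are sets rather than formulas, then $\mathcal S_{\mathcal P(W)}$ provides S5 knowledge on every model, and it agrees with the unique solution on contracted image-finite models.

Several questions remain open. Our model-checking procedure gives only a non-elementary upper bound, and we do not know the exact complexity. We do not know whether a countable model without solutions can be built with finitely many atoms. We also leave open whether Theorem 7 holds for arbitrary accessibility relations, or when messages may not contain dynamic modalities.
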